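# Sharp Model Selection in Contextual Stochastic Bandit Problems

Claude

*Autonomous unpublished manuscript*

## Abstract

A master algorithm must combine $M$ base algorithms in a stochastic contextual bandit, and the best base has regret at most $gt^\alpha$. Up to logarithmic factors, Stochastic CORRAL (Pacchiano et al., 2020a) trades an exploration budget $B$ against a term $Tg^{1/\alpha}(M/B)^{(1-\alpha)/\alpha}$. We improve this guarantee in two ways under the same assumptions. First, we replace $M$ by $M\ln(1+M)/m$, where $m$ is an unknown effective number of good bases, and remove every other logarithm. Second, we determine the exact leading constant of the trade-off. For $\alpha=1/2$ and one good base, the optimal regret $R$ satisfies $BR\sim (M-1)g^2T/8$ throughout the range $\sqrt{MT}\ll B\ll R\ll T$. Both results come from giving each base a random tolerance for losses. Our lower bounds hold for arbitrary learners, and they also show that the factor $\ln M$ is necessary.

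## 1 Introduction

Deploying a bandit algorithm requires choosing a reward model and several tuning parameters. The right choices depend on an environment that has not yet been observed. Online model selection leaves them to a master algorithm, which divides the rounds among candidate base algorithms.

For example, one candidate may learn quickly under a strong modelling assumption, while another learns slowly under a weak one. Every round given to the slow candidate is wasted if the strong assumption holds. We would like to know exactly how much protection a given amount of waste can buy.

A second example is a grid of hyperparameters. The grid is large, but often only a few coordinates matter, so many of its points work equally well. A master should benefit from this without being told which coordinates matter, or how many.

Bandit model selection goes back to Maillard and Munos (2011) and to the CORRAL algorithm of Agarwal et al. (2017), which requires bases that are stable under importance weighting. Pacchiano et al. (2020a) removed that requirement for i.i.d. contexts. Suppose that, with probability $1-\delta$, some base has regret at most $gt^\alpha$ at all times $t$, where $\alpha\in[1/2,1)$. With learning rate $\eta=M/B$, their Theorem 4.4 and Corollary 4.5 give

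$$R(T)\le \tilde O\Big(B+Tg^{1/\alpha}(M/B)^{\beta}+MT/B\Big)+\delta T,\qquad \beta=\frac{1-\alpha}{\alpha}. \tag{1}$$

Tuning $B$ yields $\tilde O(M^{1-\alpha}gT^\alpha)+\delta T$.

Later masters use regret balancing or confidence bounds (Abbasi-Yadkori et al., 2020; Pacchiano et al., 2020b; Cutkosky et al., 2020, 2021). Pacchiano et al. (2024) obtain $\tilde O(gM\sqrt T+g^2\sqrt{MT})$ for a realized coefficient $g$. Lower bounds show that trade-offs of the shape (1) are unavoidable (Marinov and Zimmert, 2021; Zhu and Nowak, 2022). For specially designed bases, Foster et al. (2020) save logarithmic factors and Luo et al. (2022) reach a logarithmic dependence on $M$. The black-box bounds we know of are governed by a single good base, and none determines the leading constant.

This paper proves three improvements of (1).

1. **All good bases contribute.** If base $i$ has coefficient $g_i$, put $g=\min_i g_i$ and $m=\sum_i(g/g_i)^{1/(1-\alpha)}$. Then (1) holds with explicit constants and with $M$ replaced by $M\ln(1+M)/m$. The master knows none of $\alpha$, $g_i$ and $m$.
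2. **The exact trade-off.** With one good base, the optimal coefficient of $Tg^{1/\alpha}((M-1)/B)^\beta$ is $\alpha(1-\alpha)^{2\beta}$. We also find the optimal coefficient for unknown $m$ as $M\to\infty$.
3. **The tuned bound.** For known $g$ and $\alpha$, the regret is at most $M^{1-\alpha}gT^\alpha+\sqrt{8MT}+\delta T$. For $\alpha=1/2$ and large $M$, no learner can lower the leading constant below $\sqrt{2/3}$.

Several ingredients come from earlier work. Our index is an empirical mean with an optimistic initial value, and is close to the reward-biased index of Liu et al. (2020). Unequal budgets appear in Lattimore (2015) and Cutkosky et al. (2020). Spreading effort across scales underlies universal restarts (Luby et al., 1993) and Hyperband (Li et al., 2018). For fixed arms, Zhu and Nowak (2020) adapt to the number of best arms up to logarithmic factors. Random thresholds are familiar from ski rental (Karlin et al., 1994). Replaying past policies is the smoothing idea of Pacchiano et al. (2020a). Our lower bound uses costly informative actions, as Marinov and Zimmert (2021) do, together with additive secret sharing.

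## 2 Problem statement

In round $t\le T$, the learner chooses a policy $\pi_t$, which maps contexts to distributions over $K$ actions. It observes an i.i.d. context $x_t$, plays an action drawn from $\pi_t(x_t)$, and receives a reward $r_t\in[0,1]$. The law of the reward depends only on the context and the action.

Let $f(x,\pi)$ be the mean reward of $\pi$ at $x$, and let $V(\pi)=\mathbb E_xf(x,\pi)$. All policies belong to a class $\Pi$, which we may take to be convex. Let $\pi^*$ maximize $V$ over $\Pi$, and write $v=V(\pi^*)$ and $\Delta(\pi)=v-V(\pi)\ge0$. The regret is

$$R(T)=\mathbb E\sum_{t\le T}(v-r_t)=\mathbb E\sum_{t\le T}\Delta(\pi_t).$$

The two expressions also agree on any set of rounds whose membership is decided before each round starts.

The master has $M\ge2$ base algorithms. It may start fresh copies of them and replay policies that they have proposed. A copy is updated only when it is played, and it receives the unweighted reward.

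## 3 Random Tolerances

We describe two masters. The first gives the bounds with explicit constants. The second calls the first as a subroutine and attains the exact trade-off.

### 3.1 Algorithm

Each copy receives a *tolerance* $C>0$. After $n$ plays with total reward $S(n)$, its *bid* is

$$\frac{S(n)+C}{n+1}.$$

Both masters take as input a law $\nu$ on $(0,\infty)$. We denote its mean by $\mu$.

> **Algorithm 1: Auction**
>
> Start one copy of each base, with independent tolerances drawn from $\nu$. In every round, play the copy with the highest bid.

> **Algorithm 2: Audition**
>
> **Input:** $\nu$, a number $\gamma\in(0,1/2]$, and $T\ge M/\gamma^3$. Set $\tau=\lfloor\gamma^3T\rfloor$.
>
> **Step 1.** Run Auction for $\tau$ rounds, with all tolerances multiplied by $\gamma$. Let $\lambda$ be the average reward and $\bar\pi_0$ the average of the policies played.
>
> **Step 2.** Draw new independent $C_1,\dots,C_M$ from $\nu$, and set $n_i=\lceil\tau C_i/\sum_jC_j\rceil$. For each $i$, start a fresh copy of base $i$ with tolerance $(1+\gamma)C_i$. Play it for $n_i$ rounds, but dismiss it if its bid before one of these rounds is below $\lambda$. If it is not dismissed, keep the average $\bar\pi_i$ of its policies.
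>
> **Step 3.** In the remaining rounds, run Auction on $\bar\pi_0$ and the kept policies, each with tolerance $\sqrt{T/M}$.

Since $M\le\tau$, Step 2 takes at most $2\tau$ rounds. The important feature of Audition is that the standard $\lambda$ is fixed before the tolerances of Step 2 are drawn. The loss from dismissing a good base is about $v-\lambda$, so it cannot grow in response to an unlucky draw.

**Theorem 3.1 (Informal).** *Auction satisfies (1) with $O$ in place of $\tilde O$ and $M\ln(1+M)/m$ in place of $M$. When $B\gg\sqrt{MT}$ and the second term of (1) dominates, Audition has regret at most*

$$(1+o(1))\,\alpha(1-\alpha)^{2\beta}\,Tg^{1/\alpha}\big((M-1)/B\big)^\beta,$$

*and no learner with budget $B$ has a smaller constant.*

## 4 Regret Analysis

Both masters choose a copy before seeing the context. We may therefore give each copy its own independent stream of contexts and rewards, without changing the law of the interaction. Each copy then has a full trajectory of length $T$, independent of the tolerances, and the master reveals a prefix of it.

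### 4.1 The lowest bid

We use the condition of Pacchiano et al. (2020a, Definition 4.1).

**Definition 4.1.** A base is $(U,\delta)$-*bounded* if, when it runs alone, with probability at least $1-\delta$,

$$\sum_{s\le n}\big(f(x_s,\pi^*)-f(x_s,\pi_s)\big)\le U(n)\quad\text{for all }n\le T.$$

**Assumption A1.** For some $\alpha\in[1/2,1)$, each base $i$ is $(g_in^\alpha,\delta)$-bounded, where $g_i\in(0,\infty]$ and $g=\min_ig_i<\infty$.

The value $g_i=\infty$ imposes no condition, so only one base needs a guarantee. Define

$$\kappa=\alpha(1-\alpha)^\beta,\qquad w_i=g_i^{1/(1-\alpha)},\qquad w=\min_iw_i,\qquad m=\sum_i w/w_i\in[1,M].$$

Note that $\beta\in(0,1]$ and $w^\beta=g^{1/\alpha}$. For $c>0$ and $g_i<\infty$, the weighted AM–GM inequality gives

$$g_in^\alpha\le c+\kappa(w_i/c)^\beta n, \tag{2}$$

with equality when $c=(1-\alpha)g_in^\alpha$. Taking expectations in Definition 4.1 gives, for base $i$ and $n\le T$,

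$$\mathbb E\sum_{s\le n}\Delta(\pi_s)\le g_in^\alpha+\delta n. \tag{3}$$

The *floor* of a copy with tolerance $C$ is its lowest bid,

$$F=\min_{0\le n<T}\frac{S(n)+C}{n+1}.$$

**Lemma 4.1.** *Let $g_i<\infty$ and $b,c>0$. A copy of base $i$ with tolerance $c+b$ satisfies*

$$\mathbb E\big(v-\kappa(w_i/c)^\beta-F\big)_+\le 2/b+\delta.$$

*A copy that always plays $\pi$ and has tolerance $b$ satisfies $\mathbb E(V(\pi)-F)_+\le2/b$.*

The proof is in Appendix A.

### 4.2 Regret Decomposition

The following bound holds on every sample path and assumes nothing about the bases.

**Lemma 4.2.** *Suppose a copy with tolerance $C$ is played $n$ times, always at a bid of at least $\lambda$. Then $S(n)\ge\lambda n-C$. Consequently, for every copy $i$ and every $T'\le T$, Auction satisfies*

$$\sum_{t\le T'}(v-r_t)\le\sum_jC_j+T'(v-F_i).$$

*Proof.* The case $n=0$ is trivial. Otherwise, the bid before the last play gives $S(n-1)+C\ge\lambda n$, and rewards are nonnegative. In Auction, each winning bid is at least the current bid of copy $i$, and hence at least $F_i$. Apply the first claim with $\lambda=F_i$ and sum over the copies. ∎

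### 4.3 Main results

For independent $C_1,\dots,C_M\sim\nu$, define

$$Z=\min_i\frac{w_i}{C_i},\qquad \bar z=\mathbb EZ,\qquad \Psi=\sup_{z>0}z^\beta\,\mathbb P(Z>z).$$

Let $I$ be the smallest minimizing index. It depends only on the tolerances, and $1/C_I\le Z/w$.

**Theorem 4.3.** *Under A1, for every $s\in(0,1)$ and $T'\le T$, Auction satisfies*

$$R(T')\le M\mu+T'\left[\kappa\Big(\frac{\bar z}{1-s}\Big)^\beta+\frac{2\bar z}{sw}+\delta\right].$$

*Proof.* Condition on the tolerances. Apply Lemma 4.2 with $i=I$, and Lemma 4.1 with $c=(1-s)C_I$ and $b=sC_I$. Take expectations and use $\mathbb EZ^\beta\le\bar z^\beta$. ∎

From now on, $u$ denotes a uniform random variable on $[0,1]$.

**Corollary 4.4.** *Assume A1.*

*(a) With the constant tolerance $(1-\alpha)g(T/M)^\alpha+\sqrt{2T/M}$, Auction satisfies*

$$R(T)\le M^{1-\alpha}gT^\alpha+\sqrt{8MT}+\delta T.$$

*(b) Let $B>0$ and $a=B/(M\ln(1+M))$. With tolerances distributed as $a/(u+1/M)$, Auction satisfies*

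$$R(T)\le B+Tg^{1/\alpha}\Big(\frac{M'}B\Big)^\beta+\frac{8M'T}B+\delta T,\qquad M'=\frac{M\ln(1+M)}m.$$

For $\alpha=1/2$, part (b) replaces the factor $\min_ig_i^2$ in (1) by $1/\sum_ig_i^{-2}$, which can be $M$ times smaller.

The analysis of Auction pays for the mean of $Z^\beta$. To first order, Audition pays only for the smaller quantity $\Psi$.

**Theorem 4.5.** *Under A1, Audition satisfies*

$$R(T)\le(1+7\gamma)(M-1)\mu+\kappa T\big((1+\gamma)\Psi+6\gamma^2\bar z^\beta\big)+\frac4{\gamma^2}\Big((M\mu\bar z)^{1-\alpha}T^\alpha+\sqrt{MT}+\frac{T\bar z}w+\delta T\Big).$$

**Corollary 4.6.** *Assume A1 and let $B>0$. Make one of the following choices.*

*(a) Tolerances are distributed as $\frac B{M-1}\big(\gamma+\frac{u^{1/\beta}}{1-\alpha}\big)$. Put $M_*=M-1$ and $\kappa_*=\alpha(1-\alpha)^{2\beta}$.*

*(b) Tolerances are distributed as $a/(u+\gamma/M)$, where $a=\frac{B}{(M-1)\ln(1+M/\gamma)}$. Put $M_*=(M-1)\ln(1+M/\gamma)/m$ and $\kappa_*=\kappa(\beta/e)^\beta$.*

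*Then Audition satisfies*

$$R(T)\le(1+O(\gamma))\Big[B+\kappa_*Tg^{1/\alpha}\Big(\frac{M_*}B\Big)^\beta\Big]+O(\gamma^{-3})\Big[M_*^{1-\alpha}gT^\alpha+\sqrt{MT}+\frac{M_*T}B+\delta T\Big],$$

*where the implied constants are absolute.*

Choice (a) uses $\alpha$ but not $g$. Choice (b) uses none of $\alpha$, $g$ and $m$. The term $M_*^{1-\alpha}gT^\alpha$ is a weighted geometric mean of $B$ and $Tg^{1/\alpha}(M_*/B)^\beta$, so it is of lower order whenever one of these dominates the other. Theorem 4.5 is proved in Appendix B and the corollaries in Appendix C.

### 4.4 The best replayed policy

The central step for Audition is to bound $\Delta_{\min}$, the smallest gap among the policies available in Step 3. Write $\ell=(v-\lambda)_+$. We have

$$v-\lambda-\Delta(\bar\pi_0)=\frac1\tau\sum_{t\le\tau}(V(\pi_t)-r_t).$$

The summands are martingale differences with variance at most $1/4$, so

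$$\mathbb E\,|v-\lambda-\Delta(\bar\pi_0)|\le\frac1{2\sqrt\tau}. \tag{4}$$

Also, $Z\sum_jC_j\ge w$ and $2(1-\alpha)\le1$. The Cauchy–Schwarz and Jensen inequalities then give

$$g\le\mathbb E\Big(Z\sum_jC_j\Big)^{1-\alpha}\le(M\mu\bar z)^{1-\alpha}. \tag{5}$$

**Lemma 4.7.** *Under A1,*

$$\mathbb E\Delta_{\min}\le(1+\gamma)\kappa\Psi+\Big(\frac{M\mu\bar z}\tau\Big)^{1-\alpha}+\frac1{2\sqrt\tau}+\frac{3\bar z}{\gamma^2w}+\frac{2\delta}\gamma.$$

*Proof.* Define $Z$ and $I$ from the tolerances of Step 2, and let $D$ be the event that copy $I$ is dismissed. Extend the definition of $\bar\pi_I$ to $D$ by averaging the first $n_I$ policies of its full trajectory. Gaps are nonnegative, so

$$\Delta_{\min}\le\ell\,\mathbf 1_D+|v-\lambda-\Delta(\bar\pi_0)|+\Delta(\bar\pi_I).$$

The middle term is bounded by (4).

For the last term, condition on the tolerances. By (3), its conditional mean is at most

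$$(w_I/n_I)^{1-\alpha}+\delta\le\Big(Z\sum_jC_j/\tau\Big)^{1-\alpha}+\delta.$$

By (5), its mean is at most $(M\mu\bar z/\tau)^{1-\alpha}+\delta$.

For the first term, let $X=(v-\kappa Z^\beta-F_I)_+$. Lemma 4.1 with $c=C_I$ and $b=\gamma C_I$ gives $\mathbb EX\le2\bar z/(\gamma w)+\delta$. On $D$ we have $F_I<\lambda$, and hence $\ell<\kappa Z^\beta+X$. Therefore

$$\ell\,\mathbf 1_D\le\ell\,\mathbf 1\{(1+\gamma)\kappa Z^\beta>\ell\}+(1+1/\gamma)X.$$

The variable $\ell$ is determined in Step 1, so it is independent of $Z$. Conditioning on $\ell$ and using the definition of $\Psi$ bounds the mean of the first summand by $(1+\gamma)\kappa\Psi$. Adding the bounds and using $\gamma\le1/2$ completes the proof. ∎

## 5 Lower bound

The learners in this section are unrestricted. They may know $g$, $\alpha$ and the code of every base, and they may play any action.

A learner *has budget $B$* if its regret is at most $B$ in every environment where some base is $(0,0)$-bounded. Let $R_k$ be its worst-case regret over environments where at least $k$ bases are $(gn^\alpha,0)$-bounded. Put

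$$\rho=Tg^{1/\alpha}\big((M-1)/B\big)^\beta.$$

The exponent $\alpha$ is fixed and $T\to\infty$. The parameters $g$, $B$ and $M$ may depend on $T$ unless stated otherwise. We write $x\ll y$ for $x/y\to0$.

**Theorem 5.1.** *In each case below, there are action sets and deterministic bases for which the following holds.*

*(a) If $\sqrt{MT}\ll B\ll\rho\ll T$, every learner with budget $B$ has*

$$R_1\ge(1-o(1))\,\alpha(1-\alpha)^{2\beta}\rho.$$

*(b) If in addition $M\ge8$ is fixed, every learner with budget $B$ has*

$$\max_{1\le k<M}k^\beta R_k\ge(1-o(1))\,\kappa\Big(\frac{\beta(\ln M-2)}e\Big)^\beta\rho.$$

*(c) If $g\ge1$, $M\to\infty$ and $M^{1-\alpha}gT^\alpha\ll T$, every learner has*

$$R_1\ge(1-o(1))\Big(\frac{2-2\alpha}{2-\alpha}\Big)^{1-\alpha}M^{1-\alpha}gT^\alpha.$$

*Proof outline (the full proof is in Appendix D).* A base learns the identity of the best action only after paying for every share of a secret. Before that, good and useless bases look identical. A useless base loses $(1-\alpha)gn^\alpha$ in $n$ rounds, which is the equality case of (2) at every relevant depth. The budget limits how many bases can be followed to each depth, and integrating over depths gives (a) and (b). Part (c) uses the limit on time instead.

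**Corollary 5.2 (Exact trade-off).** *If $\sqrt{MT}\ll B\ll\rho\ll T$, the smallest $R_1$ that can be guaranteed with budget $B$, for all action sets and bases, is $(1+o(1))\,\alpha(1-\alpha)^{2\beta}\rho$.*

*Proof.* The lower bound is Theorem 5.1(a). For the upper bound, fix a small $\gamma$ and apply Corollary 4.6(a) with $(1-c_0\gamma)B$ in place of $B$, where $c_0$ is a large absolute constant.

A $(0,0)$-bounded base satisfies A1 with every positive coefficient. Letting that coefficient tend to zero shows that Audition has budget $B$ for large $T$. For the coefficient $g$, the second bracket in Corollary 4.6 is $O(B^{1-\alpha}\rho^\alpha)+o(B)=o(\rho)$. Finally, let $\gamma\to0$. ∎

In the same way, Corollary 4.6(b) with $\gamma=1/\ln M$ matches Theorem 5.1(b) up to a factor that tends to one as $M\to\infty$.

## 6 Applications

### 6.1 A fast base and a slow base

Take $M=2$ and $\delta=1/T$. Suppose the first base is $(g_1\sqrt n,\delta)$-bounded when its model is correct, and the second is $(g_2n^{2/3},\delta)$-bounded under a weaker assumption. Let $g_1,g_2\ge1$ be at most polylogarithmic in $T$.

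Fix $b\in(1/2,2/3)$. Run Audition with the law of Corollary 4.6(a), using $\alpha=2/3$, $B=T^b$ and $\gamma=1/\ln T$. If the second guarantee holds, then

$$R(T)\le\big(\tfrac29+o(1)\big)g_2^{3/2}\,T^{1-b/2}.$$

If the first guarantee holds, apply Theorem 4.5 with exponent $1/2$. All tolerances are at least $\gamma B$, so $\Psi\le\bar z\le g_1^2/(\gamma B)$, which gives $R(T)\le(1+o(1))T^b$. By Corollary 5.2, no general master with the latter guarantee can improve the constant $2/9$.

### 6.2 Tuning many hyperparameters

Consider $d$ hyperparameters with $q$ values each, so that $M=q^d$. Suppose that setting $k$ of them correctly makes a base $(g\sqrt n,\delta)$-bounded, with $g\ge1$. This is the situation that motivates random search (Bergstra and Bengio, 2012).

Here $m\ge q^{d-k}$, so Corollary 4.4(b) with $B=\sqrt T$ gives

$$R(T)\le10\,g^2q^k(1+d\ln q)\sqrt T+\delta T.$$

The master knows neither $g$, nor $k$, nor the relevant coordinates. The bound is linear in $d$, whereas (1) is at least of order $q^{d/2}\sqrt T$ for every $B$.

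## 7 Conclusions

Random tolerances let a master profit from all good bases. Combined with replay, they attain the exact trade-off between the exploration budget and the regret against a slow base.

Two questions remain open. When $B$ is tuned to a known $g$, Corollary 4.4(a) and Theorem 5.1(c) bracket the leading constant but do not determine it. Also, our lower bounds use polynomially many actions, so they concern guarantees that, like (1), do not depend on $K$.

## References

Y. Abbasi-Yadkori, A. Pacchiano, and M. Phan. Regret balancing for bandit and RL model selection. arXiv:2006.05491, 2020.

A. Agarwal, H. Luo, B. Neyshabur, and R. Schapire. Corralling a band of bandit algorithms. COLT, 2017.

J. Bergstra and Y. Bengio. Random search for hyper-parameter optimization. JMLR, 2012.

A. Cutkosky, A. Das, and M. Purohit. Upper confidence bounds for combining stochastic bandits. arXiv, 2020.

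A. Cutkosky, C. Dann, A. Das, C. Gentile, A. Pacchiano, and M. Purohit. Dynamic balancing for model selection in bandits and RL. ICML, 2021.

D. Foster, C. Gentile, M. Mohri, and J. Zimmert. Adapting to misspecification in contextual bandits. NeurIPS, 2020.

A. Karlin, M. Manasse, L. McGeoch, and S. Owicki. Competitive randomized algorithms for nonuniform problems. Algorithmica, 1994.

T. Lattimore. The Pareto regret frontier for bandits. NIPS, 2015.

L. Li, K. Jamieson, G. DeSalvo, A. Rostamizadeh, and A. Talwalkar. Hyperband: A novel bandit-based approach to hyperparameter optimization. JMLR, 2018.

X. Liu, P.-C. Hsieh, Y.-H. Hung, A. Bhattacharya, and P. R. Kumar. Exploration through reward biasing. ICML, 2020.

M. Luby, A. Sinclair, and D. Zuckerman. Optimal speedup of Las Vegas algorithms. Information Processing Letters, 1993.

H. Luo, M. Zhang, P. Zhao, and Z.-H. Zhou. Corralling a larger band of bandits. COLT, 2022.

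O.-A. Maillard and R. Munos. Adaptive bandits: Towards the best history-dependent strategy. AISTATS, 2011.

T. Marinov and J. Zimmert. The Pareto frontier of model selection for general contextual bandits. NeurIPS, 2021.

A. Pacchiano, M. Phan, Y. Abbasi-Yadkori, A. Rao, J. Zimmert, T. Lattimore, and C. Szepesvári. Model selection in contextual stochastic bandit problems. arXiv:2003.01704, version of March 2020 (2020a).

A. Pacchiano, C. Dann, C. Gentile, and P. Bartlett. Regret bound balancing and elimination for model selection in bandits and RL. arXiv:2012.13045, 2020b.

A. Pacchiano, C. Dann, and C. Gentile. Data-driven online model selection with regret guarantees. AISTATS, 2024.

Y. Zhu and R. Nowak. On regret with multiple best arms. NeurIPS, 2020.

Y. Zhu and R. Nowak. Pareto optimal model selection in linear bandits. AISTATS, 2022.

## A Proof of Lemma 4.1

Write $\epsilon=\kappa(w_i/c)^\beta$. Since $F\ge0$, the variable $(v-\epsilon-F)_+$ is at most one, so we may assume $b>2$. Let

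$$\xi_s=\big(r_s-f(x_s,\pi_s)\big)+\big(f(x_s,\pi^*)-v\big).$$

Apply Hoeffding's lemma to the first bracket given the past and $x_s$, and then to the second bracket. This gives $\mathbb E[e^{-\theta\xi_s}\mid\text{past}]\le e^{\theta^2/4}$ for every $\theta$.

For $y>0$, the process $\exp(-4y\sum_{s\le n}\xi_s-4y^2n)$ is therefore a nonnegative supermartingale. By Ville's maximal inequality, with probability at least $1-e^{-4y(b-1)}$,

$$-\sum_{s\le n}\xi_s\le b-1+yn\quad\text{for all }n.$$

Suppose that this event and the event of Definition 4.1 both hold. By (2),

$$S(n)+c+b\ge(v-\epsilon-y)n+1\ge(v-\epsilon-y)(n+1)$$

for all $0\le n<T$. Hence $\mathbb P(v-\epsilon-F>y)\le\delta+e^{-4y(b-1)}$. Integrating over $y\in(0,1)$ gives at most $\delta+1/(4(b-1))\le\delta+2/b$.

For a fixed policy $\pi$, repeat the argument with $\pi$ in place of $\pi^*$, $V(\pi)$ in place of $v$, and $c=\epsilon=\delta=0$. ∎

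## B Proof of Theorem 4.5

Let $R^{(j)}$ be the expected regret in Step $j$. We have $\gamma^3T/2\le\tau\le\gamma^3T$.

**Step 1.** Scaling the tolerances by $\gamma$ replaces $(\mu,\bar z)$ by $(\gamma\mu,\bar z/\gamma)$. Theorem 4.3 with $s=1/2$, together with $(2/\gamma)^\beta\le2/\gamma$, gives

$$R^{(1)}\le\gamma M\mu+2\gamma^2\kappa\bar z^\beta T+4\gamma^2T\bar z/w+\gamma^3\delta T.$$

Since $R^{(1)}=\tau\,\mathbb E\Delta(\bar\pi_0)$, inequality (4) implies $\tau\,\mathbb E\ell\le R^{(1)}+\sqrt\tau/2$.

**Step 2.** Fix $i_0$ with $g_{i_0}=g$. Its copy is played at most $\tau$ times. By (3) and the nonnegativity of gaps, it contributes at most $g\tau^\alpha+\delta\tau$.

By Lemma 4.2, any other copy $j$ that is played $n$ times has $vn-S_j(n)\le\ell n+(1+\gamma)C_j$. There are at most $2\tau$ plays in total. Thus

$$R^{(2)}\le(1+\gamma)(M-1)\mu+2R^{(1)}+\sqrt\tau+g\tau^\alpha+\delta\tau.$$

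**Step 3.** Condition on the first two steps. Apply Lemma 4.2 and the second part of Lemma 4.1 to the best available policy. This gives

$$R^{(3)}\le T\,\mathbb E\Delta_{\min}+(M+1)\sqrt{T/M}+2\sqrt{MT}\le T\,\mathbb E\Delta_{\min}+4\sqrt{MT}.$$

**Summation.** Add the three bounds and insert Lemma 4.7. Since $M\le2(M-1)$, the multiples of $\mu$ total at most $(1+7\gamma)(M-1)\mu$. The terms containing $\kappa$ are as stated.

For the rest, use (5) and $(T/\tau)^{1-\alpha}\le(T/\tau)^{1/2}\le\gamma^{-2}$. The coefficients are at most:

- $1+\gamma^{-2}$ for $(M\mu\bar z)^{1-\alpha}T^\alpha$;
- $5+\gamma^{-2}/2$ for $\sqrt{MT}$;
- $12\gamma^2+3\gamma^{-2}$ for $T\bar z/w$;
- $4\gamma^3+2/\gamma$ for $\delta T$.

Each is at most $4\gamma^{-2}$, because $\gamma\le1/2$. ∎

## C Proofs of Corollaries 4.4 and 4.6

We first treat the law $C=a/(u+\theta)$, whose mean is $a\ln(1+1/\theta)$. Since $\mathbb P(u>y)\le e^{-y}$ for all real $y$,

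$$\mathbb P(Z>z)=\prod_i\mathbb P\Big(u>\frac{az}{w_i}-\theta\Big)\le\exp\Big(M\theta-\frac{amz}w\Big).$$

Integrating the minimum of this bound and one controls $\bar z$. Maximizing $z^\beta$ times the bound, at $z=\beta w/(am)$, controls $\Psi$. We obtain

$$\bar z\le(1+M\theta)\frac w{am},\qquad\Psi\le e^{M\theta}\Big(\frac{\beta w}{e\,am}\Big)^\beta. \tag{6}$$

**Corollary 4.4(a).** Let $c=(1-\alpha)g(T/M)^\alpha$ and $b=\sqrt{2T/M}$. Theorem 4.3 with $s=b/(b+c)$ gives

$$R(T)\le Mc+\kappa(w/c)^\beta T+Mb+2T/b+\delta T.$$

By the equality case of (2) at $n=T/M$, the first two terms sum to $M^{1-\alpha}gT^\alpha$. The next two sum to $\sqrt{8MT}$.

**Corollary 4.4(b).** Here $M\mu=B$, and (6) gives $\bar z\le2wM'/B$. Apply Theorem 4.3 with $s=1/2$. It remains to check that $\kappa4^\beta=\alpha(4(1-\alpha))^\beta\le1$. This is clear for $\alpha\ge3/4$. For smaller $\alpha$, the expression is at most $4\alpha(1-\alpha)\le1$.

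**Corollary 4.6(a).** We may set $g_j=\infty$ for all bases except one that attains $g$, so that $Z=w/C$. Since $\mathbb Eu^{1/\beta}=1-\alpha$, we have $(M-1)\mu=(1+\gamma)B$. Moreover,

$$\mathbb P(Z>z)=\mathbb P(C<w/z)\le\Big(\frac{(1-\alpha)wM_*}{zB}\Big)^\beta,\qquad \bar z\le\frac{wM_*}{\gamma B}.$$

Thus $\kappa\Psi\le\kappa_*(wM_*/B)^\beta$ and $M\mu\bar z\le3wM_*/\gamma$. Since $\kappa_*/\kappa=(1-\alpha)^\beta\ge1/e$, we also have $6\gamma^2\kappa\bar z^\beta=O(\gamma)\kappa_*(wM_*/B)^\beta$. Substitute these bounds into Theorem 4.5.

**Corollary 4.6(b).** Here $(M-1)\mu=B$ and $am=B/M_*$. By (6),

$$\kappa\Psi\le e^\gamma\kappa_*(wM_*/B)^\beta,\qquad\bar z\le(1+\gamma)wM_*/B,\qquad M\mu\bar z\le3wM_*.$$

Substitute into Theorem 4.5, using $\kappa_*/\kappa=(\beta/e)^\beta\ge1/e$. ∎

## D Proof of the Lower Bound

### D.1 The instances

Write $N=M-1$, $U(t)=gt^\alpha$ and $Q=MT^2$. There is a single context, rewards are deterministic, and $\Pi$ contains all policies. Given costs $d_1,\dots,d_T\in[0,1/4]$, there are three kinds of action.

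- The *safe action* pays $1/2$.
- For $j\le N$ and $n\le T$, the *probe* $(j,n)$ carries a symbol $Y_{j,n}\in\mathbb Z_Q^2$ and pays $1/2-d_n+h(Y_{j,n})$.
- Each *key* $p\in\mathbb Z_Q$ pays $0$, unless stated otherwise.

Here $h$ is a fixed injection into $[0,h_0]$, so playing a probe reveals its symbol. We choose $h_0\in(0,1/T]$ smaller than every positive cost and every prize $\epsilon$ used below. For each $T$ there are finitely many of these.

Base $M$ always plays the safe action. Base $j\le N$ plays $(j,1),(j,2),\dots$ until the sum of the symbols it has seen has the form $(0,p)$. From then on it plays key $p$.

We use two distributions over environments.

- Under the *null* distribution, all symbols are independent and uniform.
- The *planted* distribution has parameters $k\le N$, $n\le T$ and $\epsilon\in(0,1/4]$. Draw a uniform $k$-element set $G\subseteq[N]$ and an independent uniform key $p^*$. The symbols are uniform subject to $Y_{j,1}+\dots+Y_{j,n}=(0,p^*)$ for every $j\in G$. Key $p^*$ pays $1/2+\epsilon$.

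Fix a learner. Let $J_n(t)$ be the set of $j$ for which it has played all of $(j,1),\dots,(j,n)$ by the end of round $t$. Let $y_n(t)=\mathbb E|J_n(t)|$ under the null distribution.

**Lemma D.1.** *If $\sum_{s\le t}(d_s+\epsilon)\le U(t)$ for all $t\le n$, then*

$$R_k+3\ge\epsilon\sum_{t=1}^T\Big(1-\frac{y_n(t)}{N-k+1}\Big)_+^k.$$

*Proof.* Under the planted distribution, each of the first $n-1$ partial sums in a row $j\in G$ is uniform. So, except with probability at most $kn/Q\le1/T$, every base in $G$ plays exactly $n$ probes and then the optimal key. By the hypothesis, these $k$ bases are then $(U,0)$-bounded. The learner's mean planted regret is therefore at most $R_k+1$.

Now fix $G$, $p^*$ and the learner's internal randomness. Consider a transcript of $t$ rounds in which $p^*$ is never played and $G\cap J_n(t)=\emptyset$. Each constrained row has an unseen symbol among its first $n$. The revealed symbols are thus independent and uniform under both distributions, and the transcript has the same probability under both.

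Under the null distribution, $G$ and $p^*$ are independent of the transcript. The learner plays $p^*$ with probability at most $T/Q$. Given $J=J_n(t)$, the probability that $G\cap J=\emptyset$ is

$$\prod_{i=0}^{k-1}\Big(1-\frac{|J|}{N-i}\Big)_+\ge\Big(1-\frac{|J|}{N-k+1}\Big)_+^k.$$

The right side is convex in $|J|$. By Jensen's inequality, the planted probability that $p^*$ is not played in round $t$ is at least

$$\Big(1-\frac{y_n(t)}{N-k+1}\Big)_+^k-\frac TQ.$$

Such a round has regret at least $\epsilon-1/T$, and no round has negative regret. Sum over $t$ and use $T^2/Q\le1$. ∎

### D.2 Parts (a) and (b)

Let $L(t)=\min\{t/4,(1-\alpha)U(t)\}$ and $d_n=L(n)-L(n-1)$. The function $L$ is concave and strictly increasing, so $d_n\in(0,1/4]$.

In every null environment the safe action is optimal, and base $M$ has zero regret. Each $j\in J_n(T)$ accounts for a play of probe $(j,n)$, which costs at least $d_n-1/T$. There are at most $T$ plays, so the budget condition gives

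$$\sum_nd_n\,y_n(T)\le B+1. \tag{7}$$

Put $\mu=B/N$, so that $\rho=T(w/\mu)^\beta$. For $s>0$, define $\phi_T(s)=y_n(T)/N$ when $s\mu\in(L(n-1),L(n)]$ with $n\le T$, and $\phi_T(s)=0$ when $s\mu>L(T)$. By (7), $\int_0^\infty\phi_T\le1+1/B$.

Fix $s>0$ and let $t_s$ solve $(1-\alpha)U(t_s)=s\mu$. The equality case of (2) gives

$$\alpha U(t_s)/t_s=\kappa s^{-\beta}\rho/T\longrightarrow0.$$

It follows that $t_s=\Theta(\mu T/\rho)$. The assumptions imply $1\ll\mu\ll\rho\ll T$, so $t_s\to\infty$ and $t_s=o(T)$. For large $T$ we also have $L(t_s)=s\mu$. The index that defines $\phi_T(s)$ is therefore $n=\lceil t_s\rceil\le T$.

Choose the prize

$$\epsilon=\alpha U(n)/n=(1+o(1))\kappa s^{-\beta}\rho/T.$$

For $t\le n$ we have $L(t)+\epsilon t\le(1-\alpha)U(t)+\alpha U(t)=U(t)$. Lemma D.1 applies, and since $y_n(t)\le y_n(T)$,

$$R_k+3\ge(1+o(1))\,\kappa\rho\,s^{-\beta}\Big(1-\frac{N\phi_T(s)}{N-k+1}\Big)_+^k. \tag{8}$$

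**Part (a).** Suppose that $R_1\le A\kappa\rho$ along a subsequence, for a constant $A>0$. Let $\phi=\liminf\phi_T$ along it. Fatou's lemma gives $\int\phi\le1$, and (8) with $k=1$ gives $\phi(s)\ge1-As^\beta$. Hence

$$1\ge\int_0^\infty(1-As^\beta)_+\,ds=(1-\alpha)A^{-1/\beta}.$$

So $A\ge(1-\alpha)^\beta$, which proves (a).

**Part (b).** Suppose that $R_k\le A\kappa\rho k^{-\beta}$ for every $k\le N$ along a subsequence, and define $\phi$ as before. By (8),

$$\Big(1-\frac{N\phi(s)}{N-k+1}\Big)_+^k\le A(s/k)^\beta.$$

Let $s_0=1/(eA^{1/\beta})$. For $s\in((k-1)s_0,ks_0]$, the right side is at most $e^{-\beta}$. Using $1-e^{-x}\ge x/(1+x)$ and $\beta\le1$, on this interval we have

$$\phi(s)\ge\Big(1-\frac{k-1}N\Big)\big(1-e^{-\beta/k}\big)\ge\beta\Big(\frac1{k+1}-\frac1N\Big).$$

Integrating over these $N$ intervals gives $1\ge s_0\beta(\ln M-2)$. So $A\ge(\beta(\ln M-2)/e)^\beta$, which proves (b).

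### D.3 Part (c)

Take all $d_n=0$, and put $\rho'=N^{1-\alpha}gT^\alpha$. The assumptions imply $1\ll N\ll T$ and $1\ll\rho'\ll T$. For $s>0$, let $n=\lceil sT/N\rceil$ and define

$$\phi_T(s)=\frac1{NT}\sum_{t\le T}y_n(t),$$

with $\phi_T(s)=0$ if $n>T$. At most $t$ probes are played by round $t$, so $\sum_ny_n(t)\le t$. Hence $\int\phi_T\le(T+1)/(2T)$.

For fixed $s$ and large $T$, Lemma D.1 applies with $k=1$ and $\epsilon=U(n)/n=(1+o(1))s^{\alpha-1}\rho'/T$. It gives

$$R_1+3\ge(1+o(1))\,\rho's^{\alpha-1}(1-\phi_T(s)).$$

If $R_1\le A\rho'$ along a subsequence, Fatou's lemma yields

$$\frac12\ge\int_0^\infty(1-As^{1-\alpha})_+\,ds=\frac{1-\alpha}{2-\alpha}A^{-1/(1-\alpha)}.$$

Thus $A\ge\big(\frac{2-2\alpha}{2-\alpha}\big)^{1-\alpha}$. Since $N/M\to1$, this proves (c). ∎
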